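\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Teff}{T_{\mathrm{eff}}}

\title{Online Optimization with Arbitrary Non-convex Losses\\ in Every Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner in a $d$-dimensional normed space picks a point after seeing each of
$T$ non-negative hitting costs. It pays the hitting cost plus the distance
moved. We ask: \textit{what is the best competitive ratio when the hitting
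costs are arbitrary?} In Euclidean space we show that the optimal randomized
ratio is $\Theta(d\log^{3/2}(T/d))$ for all $4d\le T\le 2^{d^2}$. The lower
bound holds in every norm, and so does the upper bound up to a factor
$(\log\log T)^7$. Thus all norms are almost equally hard, and the linear
dependence on dimension known for convex costs does not require convexity.
Known algorithms give $O(d^2\log^2T)$. With $w$ predictions and costs that grow
at rate $\lambda$ away from their minimizers, both bounds hold with $T$
replaced by $\min(T,1/\lambda)/w$. The main new tool is a bound on the number
of bits needed to describe a bounded martingale in an arbitrary norm.
\end{abstract}

\section{Introduction}

In online optimization with movement costs, a learner sees a function
$f_t:\R^d\to\R_{\ge0}$ in round $t$, chooses $x_t$, and pays
$f_t(x_t)+\norm{x_t-x_{t-1}}$. Its total cost is compared with that of the best
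trajectory in hindsight. For convex costs the optimal dependence on dimension
is known. In every norm, a competitive ratio of $d+1$ is achievable
\cite{Sellke}, and $\Omega(d)$ is necessary \cite{Christianson}.

Many costs in machine learning and power systems are not convex. Motivated by
this, Lin, Goel, and Wierman \cite{LGW} asked which general conditions permit a
competitive algorithm. They showed that convexity can be replaced by an order
of growth condition. For norm movement costs it reads
\begin{equation}\label{eq:growth}
 f_t(x)\ge 2\lambda\norm{x-v_t}\quad\text{for all }x,
 \text{ where $v_t$ is a minimizer of $f_t$}.
\end{equation}
With $w$ predictions, their algorithm, Randomized Synchronized Fixed Horizon
Control (SFHC), has ratio $1+1/(\lambda w)$.

Condition \eqref{eq:growth} confines all cheap actions to the neighborhood of
one known point. It fails as soon as a cost has two distinct zeros, so it
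excludes a basic difficulty of non-convex problems: choosing among many distant
wells. This paper considers that difficulty. \textit{How well can a learner do
with neither convexity nor growth, and how does the answer depend on the norm?}

\subsection*{Contributions of this paper}

Let $L=\lceil\log_2(T/d)\rceil$. For $2\le L\le d^2$, we prove that the optimal
randomized competitive ratio in Euclidean space is $\Theta(dL^{3/2})$. In any
other norm it lies between $\Omega(dL^{3/2})$ and $O(dL^{3/2}\log^7L)$
(Theorem~\ref{thm:main}). All constants are independent of the norm. For convex
costs and polynomial horizons, in contrast, the norm matters greatly: the ratio
is $O(\sqrt{d\log T})$ in $\ell_2$ and $\Theta(d)$ in $\ell_\infty$
\cite{AGGT,Sellke}.

We also determine, to the same accuracy, the value of growth and predictions in
the model of \cite{LGW} with norm movement costs (Theorem~\ref{thm:pred}). On
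long horizons, the ratio of Randomized SFHC has the optimal order when
$1/(\lambda w)=O(d)$. Beyond that point the dependence on $1/(\lambda w)$ can
be made polylogarithmic.

The algorithm runs exponential weights over descriptions of the offline
trajectory at $L$ resolutions. Its ratio is controlled by $L$ times a weighted
sum of description lengths. Each resolution can contribute order $d$ to this
sum, but we show that all of them together contribute only about $d\sqrt L$. In
Euclidean space this follows from orthogonality. For a general norm we obtain
it by constructing a dual martingale from posterior samples
(Lemma~\ref{lem:mart}).

Three limitations remain. For general norms there is a gap of $\log^7L$. We do
not give matching bounds when $L>d^2$. Our algorithm is not computationally
efficient.

\subsection*{Related literature}

The convex problem goes back to Friedman and Linial \cite{FL}. Linear upper
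bounds were obtained in \cite{AGGT,Sellke}, and Christianson
\cite{Christianson} recently proved a linear lower bound in every norm. For
costs satisfying \eqref{eq:growth}, sharper deterministic bounds without
predictions appear in \cite{ZJLY,ZHJL}. These upper bounds are still of order
$1/\lambda$ for small $\lambda$.

Arbitrary costs on an $n$-point metric space form a metrical task system
\cite{BLS}. A randomized ratio of $O(\log^2n)$ is always achievable
\cite{BCLL,EL}, and Bubeck, Coester, and Rabani \cite{BCR} showed that some
metrics require it. Applying the upper bound to a net in a normed space, as is
done for related problems in \cite{CU}, uses $n=T^{O(d)}$ points and gives
$O(d^2\log^2T)$.

Several ingredients of our proofs come from earlier work. The lower bound
adapts the recursive race, chunks, and escape prices of \cite{BCR}. We run the
race among exponentially many branches using a covering code, and place the
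branches in Euclidean space in the manner of Laakso's construction
\cite{Laakso}. The rule for combining algorithms is that of Blum and Burch
\cite{BB}. Applying such rules along a hierarchy is standard for task systems
\cite{BBBT,BCLL} and in online learning \cite{GG}. The square-root saving in
Euclidean space is the mechanism behind the Leighton--Shor matching theorem
\cite{LS,Talagrand}. Posterior resampling is a standard Bayesian device, and
Gaussian widths have been related to estimation error before, e.g., in
\cite{Zadik}. To handle all norms we use theorems of Milman \cite{Milman} and
Pisier \cite{Pisier}, stated where they are needed.

\section{Problem Formulation}

Let $X=(\R^d,\norm{\cdot})$ have unit ball $B$. An instance is a sequence of
lower semicontinuous functions $f_1,\dots,f_T:\R^d\to\R_{\ge0}$. Starting from
$x_0=0$, a trajectory costs
\[
 \sum_{t=1}^T f_t(x_t)+\norm{x_t-x_{t-1}},
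\]
and $\OPT$ is the minimum of this cost. A learner with prediction window $w$
sees $f_1,\dots,f_{t+w-1}$ before choosing $x_t$. It knows $T$ and may
randomize, and the adversary is oblivious. The learner is $\rho$-competitive if
its expected cost is at most $\rho\cdot\OPT$ on every instance. We write
$\CR_X(T)$ for the infimum of achievable $\rho$ when $w=1$.

Throughout, $c$ and $C$ are positive universal constants that may change from
line to line. The Euclidean norm is $|\cdot|$, and its unit ball is $D$.

\begin{theorem}\label{thm:main}
Let $X$ be any $d$-dimensional normed space. If $T<4d$, then
$\CR_X(T)=\Theta(T)$. If $T\ge4d$ and $L=\lceil\log_2(T/d)\rceil$, then:
\begin{enumerate}
\item[(i)] $\CR_X(T)\ge c\,dL^{3/2}$, provided $L\le d^2$;
\item[(ii)] $\CR_X(T)\le C(dL^{3/2}+L^2)$ if $X$ is Euclidean;
\item[(iii)] $\CR_X(T)\le C(dL^{3/2}\log^7L+L^2)$ for every $X$.
\end{enumerate}
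\end{theorem}

The term $L^2$ is absorbed when $L\le d^2$. Randomization is essential, for the
usual reason. The ball $B$ contains $2^d$ points at mutual distance at least
$1/2$. An adversary can repeatedly delete the point used by a deterministic
learner, forcing a ratio of $\Omega(\min(T,2^d))$.

\begin{theorem}\label{thm:pred}
Suppose the learner has prediction window $w$ and the costs satisfy
\eqref{eq:growth} for a known $\lambda\ge0$, where $\lambda=0$ imposes no
condition. Let $\Teff=\lfloor\min(T,1/\lambda)/w\rfloor$. If $\Teff\ge1$, the
optimal competitive ratio satisfies all bounds of Theorem~\ref{thm:main} with
$\Teff$ in place of $T$.
\end{theorem}

Section~\ref{sec:lower} proves the lower bounds in both theorems.
Sections~\ref{sec:alg}--\ref{sec:general} prove the upper bounds in
Theorem~\ref{thm:main}, and Appendix~\ref{app:pred} transfers them to
Theorem~\ref{thm:pred}.

\section{The price of non-convexity}\label{sec:lower}

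The lower bound needs only costs that ask the learner to visit a set.

\begin{theorem}\label{thm:lower}
There are universal constants $c_0>0$ and $C_0\ge2$ with the following
property. Let $1\le k\le c_0d$ and $1\le J\le d^2$ be integers. There are
$S>0$, $n\le kC_0^J$, and a finitely supported random sequence of non-empty
closed sets $A_1,\dots,A_n\subseteq X$ such that:
\begin{enumerate}
\item[(a)] every realization can be visited in order by a path from $0$ of
length at most $S$;
\item[(b)] every online choice of points $x_t\in A_t$ satisfies
$\E\sum_{t\ge2}\norm{x_t-x_{t-1}}\ge c\,kJ^{3/2}S$.
\end{enumerate}
\end{theorem}

We construct an abstract game with $J$ levels, embed it in Euclidean space, and
then transfer it to $X$. With $K=19$, the learner will pay order $kJ^2K^J$. The
offline path will pay only $\sqrt J K^J$, because it makes the moves required
by different levels simultaneously, in orthogonal directions.

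\subsection{A recursive race}

For $j\ge0$, put
\[
 M_j=2Kkj^2,\qquad n_j=2kj^2+2Kk(2j+1).
\]
Thus $M_{j+1}=(K-1)M_j/K+n_j$. Fix a finite set $\mathcal C$ of
\emph{labels} with
\begin{equation}\label{eq:labels}
 |\mathcal C|\ge(M_J+1)^2e^{8K^2k}.
\end{equation}
For each $j<J$, assign each label a word in $\{0,1\}^{n_j}$ so that every
binary string is within Hamming distance $kj^2$ of some word.

Such an assignment exists. Write $kj^2=n_j/2-h$, where $h=Kk(2j+1)$, and note
that $n_j\ge2k(j+1)^2$. By the entropy bound on binomial coefficients, a random
word covers a given string with probability at least
\[
 \frac{e^{-4h^2/n_j}}{n_j+1}\ge\frac{e^{-8K^2k}}{n_j+1}.
\]
Independent random words therefore miss a given string with probability at most
$e^{-n_j}$. A union bound over the $2^{n_j}$ strings proves the claim.

The only level-$0$ \emph{state} is the empty tuple. A level-$(j+1)$ state is a
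triple $(a,\chi,p)$, with a stage $a\in\{1,\dots,19\}$, a label $\chi$, and a
level-$j$ state $p$. Define charges by $\delta_0=0$ and
\[
 \delta_{j+1}\big((a,\chi,p),(a',\chi',p')\big)=
 \begin{cases}
 0&a\ne a',\\
 K^j&a=a'=10\text{ and }\chi\ne\chi',\\
 \delta_j(p,p')&\text{otherwise}.
 \end{cases}
\]

A level-$j$ \emph{program} is a random sequence of sets of level-$j$ states. It
consists of $M_j$ \emph{chunks} of $b_j$ sets each, where $b_0=0$ and
$b_{j+1}=2Kb_j+2$. Each chunk uses fresh random bits, but its first set depends
only on earlier bits. Between chunks, the \emph{resting set} of a program is
the first set of its next chunk, or its last set if no chunks remain. The
level-$0$ program has no chunks, and its resting set is the single level-$0$
state.

A level-$(j+1)$ program runs through the stages $a=1,\dots,19$.
\begin{description}
\item[Ordinary stages ($a\ne10$).] Run a fresh level-$j$ program, replacing
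each set $A$ by $\{a\}\times\mathcal C\times A$. Group its chunks $K$ at a
time, and pad each group to length $b_{j+1}$ by repeating its last set.

\item[The race ($a=10$).] Give each label an independent level-$j$ program.
Initially all labels are alive. Each living label $\chi$ displays a set
$A_\chi$, and the request is $\bigcup_\chi\{10\}\times\{\chi\}\times A_\chi$.
There are $n_j$ chunks. Chunk $r$ begins and ends with all living labels
displaying their resting sets. After its first request, draw a fair bit. Each
living label whose word disagrees with this bit in position $r$ plays its next
$2K$ chunks, or dies if it has none left. These plays are simultaneous and take
$2Kb_j$ requests. The other living labels keep displaying their resting sets.
\end{description}
This gives $M_{j+1}$ chunks. A label survives if it has at most
$M_j/(2K)=kj^2$ disagreements. Hence some label survives, and every request is
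non-empty.

\begin{lemma}\label{lem:chunk}
Let $j\ge1$. A player chooses online one state from each set of a chunk of a
level-$j$ program. The first choice is free, and later steps are charged by
$\delta_j$. The player may also quit at any time by paying $K^{j-1}$.
Conditional on all earlier bits, its expected payment is at least $K^{j-1}/4$.
\end{lemma}

\begin{proof}
The statement at level $j$ has the following consequence. On $r\le2K$
consecutive chunks, with quitting price $K^j$, the expected payment is at least
$rK^{j-1}/4$. Indeed, $K^j\ge K^{j-1}+2K\cdot K^{j-1}/4$. The larger price
therefore pays for quitting the current chunk and leaves $K^{j-1}/4$ for every
later chunk.

Now consider level $j+1$. For an ordinary chunk, ignore the top label and apply
the consequence with $r=K$. In a race chunk, the player's initial label
disagrees with the new bit with probability $1/2$. If that label dies, the
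player must change label or quit, paying $K^j$. Otherwise the label plays $2K$
chunks. Regard the first change of label as quitting. The other programs are
independent of this one, so the consequence gives expected payment at least
$K^j/2$. In both cases the chunk costs at least $K^j/4$ in expectation.

At level $1$, all chunks are race chunks and every disagreement is fatal. That
case uses no induction hypothesis.
\end{proof}

\subsection{Embedding the race}

\begin{lemma}\label{lem:embed}
If $|\mathcal C|\le e^{(m-1)/8}$, there is a map $\phi$ from level-$J$ states
to $\R^m$ such that:
\begin{enumerate}
\item[(a)] the images of the sets in any realization of the program can be
visited in order by a path from $0$ of Euclidean length at most $\sqrt JK^J$;
\item[(b)] $|\phi(p)-\phi(p')|\ge\delta_J(p,p')/2$ for all $p,p'$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $u\in\R^m$, fix unit vectors $\zeta(u,\chi)$, $\chi\in\mathcal C$,
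that are orthogonal to $u$ and have mutual distances at least $1$. They can be
chosen greedily, since a cap $\{x:\ip{x}{\zeta}\ge1/2\}$ in the unit sphere of
$\R^{m-1}$ has measure at most $e^{-(m-1)/8}$.

Call $[rK^j,(r+1)K^j]$, for integer $r$, a \emph{$j$-block}. It consists of
$19$ blocks of level $j-1$. Let $\omega_j$ be the continuous $K^j$-periodic
function that has slopes $1,0,-1$ on sub-blocks $9,10,11$ and vanishes on the
others. Its value on sub-block $10$ is $K^{j-1}$.

If $\omega_i(s)>0$, then $s$ is at distance at least $8K^{i-1}$ from
$K^i\mathbb Z$. For $j>i$, the endpoints of the support intervals of $\omega_j$
lie in $K^i\mathbb Z$. Therefore
\begin{equation}\label{eq:omega1}
 i<j,\quad\omega_i(s)>0,\quad\omega_j(s)>0
 \quad\Longrightarrow\quad\omega_j(s)\ge8K^{i-1}.
\end{equation}
Apply this to the largest $i<j$ with $\omega_i(s)>0$. Since
$\sum_{l\le i}\omega_l\le2K^{i-1}$, we obtain
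\begin{equation}\label{eq:omega2}
 \sum_{i<j}\omega_i(s)\le\omega_j(s)/4\qquad\text{whenever }\omega_j(s)>0.
\end{equation}

A state $p$ has a stage $a_j$ and a label $\chi_j$ at each level
$j=1,\dots,J$. Give it the time $s=\frac12+\sum_j(a_j-1)K^{j-1}$. Starting from
$u_J=0$, define
\[
 \zeta_j=\zeta(u_j,\chi_j),\qquad u_{j-1}=u_j+\omega_j'(s)\zeta_j,
 \qquad\phi(p)=\sum_{j=1}^J\omega_j(s)\zeta_j.
\]

(a) A \emph{route} assigns a label to each block of levels $1,\dots,J$ in
$[0,K^J]$. Using at time $s$ the labels of the blocks containing $s$, the
formula for $\phi$ defines a curve from $0$. It is continuous because $\zeta_j$
is constant on each $j$-block and $\omega_j$ vanishes at the block's endpoints.
Its velocity is $u_0$, and orthogonality gives $|u_0|^2\le J$.

By induction on the level, every realization can be served by states on one
route with non-decreasing times. Give the top block the label of a survivor. In
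the race, use the route for that survivor's program. In each ordinary stage,
use the route for that stage's program. The resulting curve has length at most
$\sqrt JK^J$.

(b) Suppose $\delta_J(p,p')=K^{i-1}$. Then the stages of $p,p'$ agree at all
levels at least $i$, their stage at level $i$ is $10$, and their labels there
differ. Let $j\ge i$ be the highest level at which the labels differ and the
stage is in $\{9,10,11\}$.

The times $s,s'$ lie in the same $j$-block. At each level $l>j$, either the
labels agree or $\omega_l$ vanishes on this block. Hence both states have the
same $u_j$, and levels above $j$ contribute $(s-s')u_j$ to $\phi(p)-\phi(p')$.
Put $\beta=\omega_j(s)$ and $\beta'=\omega_j(s')$. Both are at least $K^{i-1}$,
directly if $j=i$ and by \eqref{eq:omega1} otherwise. Since
$\ip{\zeta_j}{\zeta_j'}\le1/2$, we have
$|\beta\zeta_j-\beta'\zeta_j'|\ge(\beta+\beta')/2$. Projecting onto
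$u_j^\perp$ and using \eqref{eq:omega2} gives
\[
 |\phi(p)-\phi(p')|\ge\frac{\beta+\beta'}2-\frac{\beta+\beta'}4
 \ge\frac{K^{i-1}}2.\qedhere
\]
\end{proof}

The passage to $X$ uses the quotient of a subspace theorem.

\begin{proposition}[Milman \cite{Milman}]\label{prop:qs}
There are a subspace $Y\subseteq X$, an integer $m\ge\lfloor d/2\rfloor$, and a
linear map $Q:Y\to\R^m$ such that $C^{-1}D\subseteq Q(B\cap Y)\subseteq D$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We have $M_J\le2Kd^5$, $k\le c_0d$, and $d\ge1/c_0$. For small enough $c_0$, we
can therefore satisfy both \eqref{eq:labels} and
$|\mathcal C|\le e^{(m-1)/8}$. Replace each set $A$ of the level-$J$ program by
$Q^{-1}(\phi(A))\subseteq Y$. There are $M_Jb_J\le kC_0^J$ sets.

Lifting the path of Lemma~\ref{lem:embed}(a) one step at a time proves (a) with
$S=C\sqrt JK^J$. The map $Q$ does not increase distances. Thus
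Lemmas~\ref{lem:chunk} and~\ref{lem:embed}(b) bound the learner's expected
movement below by $M_JK^{J-1}/8=kJ^2K^J/4$. This proves (b).
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:main}
and~\ref{thm:pred}]
Theorem~\ref{thm:main} is the case $w=1$, $\lambda=0$. Take
\[
 k=\lfloor\min(c_0,1/C_0)\min(d,\Teff)\rfloor,\qquad
 J=\max\{1,\lfloor\log_{C_0}(\Teff/d)\rfloor\}.
\]
If $k=0$, the claimed bound is a constant and there is nothing to prove.
Otherwise Theorem~\ref{thm:lower} gives $n\le\Teff$ sets. Let $v_t$ be a point
of $A_t$ nearest to $0$, and present $w$ consecutive copies of
\[
 x\longmapsto2\dist(x,A_t)+2\lambda\norm{x-v_t}.
\]
Precede these by $T-nw$ copies of $2\lambda\norm{x}$. All costs satisfy
\eqref{eq:growth}. The offline path and the points $v_t$ lie in $SB$, so
$\OPT\le S+4\lambda nwS\le5S$.

As in \cite{LGW}, repetition removes the benefit of predictions: the learner's
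response to the first copy of cost $t$ depends only on $A_1,\dots,A_t$. Move
each such response to a nearest point of $A_t$. The hitting costs pay for the
extra movement. Theorem~\ref{thm:lower}(b) now gives ratio $\Omega(kJ^{3/2})$
on some realization, as claimed.
\end{proof}

\section{When can a trajectory be tracked?}\label{sec:alg}

Arbitrary costs have no structure to exploit. The learner can instead exploit
the fact that a cheap offline trajectory is short. We show that it suffices for
short curves to have short descriptions.

\subsection{Description length}

Let $\mathcal Y$ be the set of $1$-Lipschitz curves $y:[0,1]\to X$ with
$y(0)=0$. For curves or sequences, $\norm{\cdot}_\infty$ denotes the supremum
of $\norm{\cdot}$ over time.

\begin{definition}
The description length of $X$ over $L$ scales is
\[
 \Gamma_L(X)=\inf_{\nu_1,\dots,\nu_L}\ \sup_{y\in\mathcal Y}\
 \sum_{j=1}^L2^{-j}\log\frac1{\nu_j\{z:\norm{z-y}_\infty\le2^{-j}\}},
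\]
where the $\nu_j$ are finitely supported distributions on functions
$[0,1]\to X$.
\end{definition}

The supremum is outside the sum. This matters because one curve cannot be
complicated at every scale.

\begin{theorem}\label{thm:alg}
For $T\ge4d$ and $L=\lceil\log_2(T/d)\rceil$,
\[
 \CR_X(T)\le C\big(d+L\,\Gamma_{L+1}(X)+L\log T\big).
\]
For every $T$, we also have $\CR_X(T)\le2T$.
\end{theorem}

A trajectory is determined by a curve and its progress along that curve in each
round. The following lemma, proved in Appendix~\ref{app:timing}, describes the
progress.

\begin{lemma}\label{lem:timing}
There are finitely supported distributions $\tau_1,\dots,\tau_L$ on $[0,1]^T$
such that every non-decreasing $s\in[0,1]^T$ satisfies
\[
 \sum_{j=1}^L2^{-j}\log
 \frac1{\tau_j\{s':\max_t|s'_t-s_t|\le2^{-j-1}\}}\le C(L+\log T).
\]
\end{lemma}

\subsection{Chained Exponential Weights}

We may assume that the costs are $2$-Lipschitz. To see this, replace $f_t$ by
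\[
 \tilde f_t(z)=\min_x\{f_t(x)+2\norm{x-z}\}\le f_t(z).
\]
When an algorithm for these costs chooses $z$, play a minimizing $x$. By the
triangle inequality, the actual cost is at most the simulated cost.

The algorithm is built from the following version of the rule in \cite{BB}.

\begin{lemma}\label{lem:combine}
Suppose finitely many randomized online algorithms always stay within distance
$\Delta$ of one another. Let $\pi$ be a distribution on them, let $\theta>0$,
and let $c_z(t)$ be the expected cost of algorithm $z$ through round $t$. There
is an online algorithm that always plays one of their points and, for every set
$G$ with $\pi(G)>0$, has expected cost at most
\[
 \Big(1+\frac\Delta\theta\Big)
 \Big(\max_{z\in G}c_z(T)+\theta\log\frac1{\pi(G)}\Big).
\]
\end{lemma}

\begin{proof}
Put $\Phi_t=-\theta\log\sum_z\pi(z)e^{-c_z(t)/\theta}$ and
$p_t(z)=\pi(z)e^{(\Phi_t-c_z(t))/\theta}$. In round $t$, follow an algorithm
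drawn from $p_t$. Couple successive draws maximally, independently of the
algorithms' own randomness. Non-negativity of the relative entropy of $p_t$
with respect to $p_{t-1}$ gives
\[
 \sum_zp_t(z)\big(c_z(t)-c_z(t-1)\big)\le\Phi_t-\Phi_{t-1}.
\]
Also $p_{t-1}\ge e^{-(\Phi_t-\Phi_{t-1})/\theta}p_t$, so a switch has
probability at most $(\Phi_t-\Phi_{t-1})/\theta$. Each switch adds at most
$\Delta$. The total expected cost is thus at most $(1+\Delta/\theta)\Phi_T$.
Restricting the sum defining $\Phi_T$ to $G$ finishes the proof.
\end{proof}

Fix a guess $R$ for $\OPT$, and put $r_j=2^{-j}R$. Choose
$\nu_1,\dots,\nu_{L+1}$ attaining $\Gamma_{L+1}(X)$ to within $1$. A
\emph{track} is a sequence in $X^T$. Let $\pi_0$ be concentrated on the zero
track. For $j\ge1$, let $\pi_j$ be the law of $(Rz(s'_t))_{t\le T}$, where
$z\sim\nu_{j+1}$ and $s'\sim\tau_j$ are independent.

\medskip
\noindent\textbf{Chained Exponential Weights, $\mathrm{CEW}(R)$.} Define a
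subroutine for each level $j$ and track $z$ in the support of $\pi_j$.
\begin{enumerate}
\item The children of a level-$(j-1)$ track $z$ are the level-$j$ tracks $z'$
with $\norm{z-z'}_\infty\le3r_j$.
\item A subroutine at level $L$, or with no children, follows its own track.
\item Every other level-$(j-1)$ subroutine combines its children by
Lemma~\ref{lem:combine}, using $\theta=12Lr_j$ and the normalized restriction
of $\pi_j$.
\item Play the points of the level-$0$ subroutine.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
By induction, a level-$j$ subroutine stays within $3r_j$ of its track. The
children of a level-$(j-1)$ subroutine therefore stay within $12r_j$ of one
another. Each application of Lemma~\ref{lem:combine} has
$\Delta/\theta=1/L$.

Suppose $\OPT\le R$, and let $x^*$ be optimal. Parametrizing by length gives
$x_t^*=Ry(s_t)$ for some $y\in\mathcal Y$ and non-decreasing $s\in[0,1]^T$. Put
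\[
 G_j=\{z\in\operatorname{supp}\pi_j:\norm{z-x^*}_\infty\le r_j\},
 \qquad h_j=\log\frac1{\pi_j(G_j)}.
\]
Errors of $2^{-j-1}$ in both curve and progress produce a track in $G_j$. Hence
Lemma~\ref{lem:timing} gives
\[
 \sum_{j=1}^L2^{-j}h_j\le2\Gamma_{L+1}(X)+C\log T.
\]

The zero track belongs to $G_0$. Every member of $G_j$ is a child of every
member of $G_{j-1}$. If $F_j$ is the largest expected cost of a subroutine in
$G_j$, it follows that
\[
 F_{j-1}\le(1+1/L)(F_j+12Lr_jh_j).
\]
Since the costs are $2$-Lipschitz, $F_L\le R+4Tr_L\le(1+4d)R$. Iterating shows
that $\mathrm{CEW}(R)$ costs at most $\rho R$ in expectation, where
$\rho=C(d+L\Gamma_{L+1}(X)+L\log T)$.

It remains to remove the guess. Let $\OPT_t$ be the optimum for the first $t$
rounds. The Lipschitz property gives $f_t(0)\le2\OPT_t$. In particular, staying
at $0$ is $2T$-competitive, and it is free while $\OPT_t=0$.

Once $\OPT_t>0$, follow $\mathrm{CEW}(R)$, simulated from the beginning, with
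$R$ the least integer power of $2$ that is at least $\OPT_t$. Apply the
preceding bound to the last prefix with $\OPT_t\le R$, padded with zero costs.
It shows that the rounds using $R$ cost at most $\rho R$ in expectation.
Switching to this copy costs at most $6R$, because $\mathrm{CEW}(R)$ stays in
$3RB$. The guesses used sum to at most $4\OPT$, which completes the proof.
\end{proof}

\section{Euclidean movement costs}

We treat Euclidean space first. The bound here loses only a constant factor,
and its proof shows what must be replaced in other norms. With
Theorem~\ref{thm:alg} and $\log T\le L+\log d$, the next result proves
Theorem~\ref{thm:main}(ii).

\begin{theorem}\label{thm:euclid}
If $X$ is Euclidean, then $\Gamma_L(X)\le C(d\sqrt L+L)$.
\end{theorem}

We use an expansion that is valid in every norm. For $y\in\mathcal Y$ and a
dyadic interval $I=[a,b]$, let $v_I=(y(b)-y(a))/(b-a)\in B$. Let
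$\Delta_I=(v_{I^-}-v_{I^+})/2$, where $I^-$ and $I^+$ are the left and right
halves of $I$. The piecewise linear interpolant of $y$ with mesh $2^{-j}$ is
\begin{equation}\label{eq:expansion}
 y_j(s)=sv_{[0,1]}+\sum_{|I|>2^{-j}}\dist(s,\R\setminus I)\,\Delta_I,
 \qquad\norm{y-y_j}_\infty\le2^{-j-1}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:euclid}]
Orthogonality of the Haar functions gives
\begin{equation}\label{eq:energy}
 \sum_I|I|\,|\Delta_I|^2\le1.
\end{equation}
For each $\epsilon>0$ there is a finitely supported distribution $p_\epsilon$
such that, for every $|u|\le1$,
\[
 \log\frac1{p_\epsilon(u+\epsilon D)}\le1+Cd\log(1+|u|^2/\epsilon^2).
\]
Indeed, give $0$ mass at least $1/2$. For $r=1,2,\dots$, until
$2^r\epsilon\ge1$, spread mass $2^{-r-1}$ over an $\epsilon$-net of
$2^r\epsilon D$ with at most $(3\cdot2^r)^d$ points.

Let $b=\frac12\log_2L$. For $i\ge1$ put $\epsilon_i=c\,2^{-i-|i-b|/4}$, with
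$c$ small enough that $\sum_i2^i\epsilon_i\le1/2$. Define $\nu_j$ by drawing
the coefficients in \eqref{eq:expansion} independently. Use $p_{2^{-j-2}}$ for
$v_{[0,1]}$, and use $p_{\epsilon_i}$ for $\Delta_I$ when $|I|=2^{i-j}$. If
each coefficient is within its tolerance, the total error is at most $2^{-j}$.

The coefficient $v_{[0,1]}$ contributes $\sum_j2^{-j}\,O(dj)=O(d)$ to
$\Gamma_L$. For fixed $i$, the interval $I$ has weight $2^{-j}=2^{-i}|I|$.
Summing over $j$, the lengths $|I|$ total at most $L$. By Jensen's inequality
and \eqref{eq:energy}, the remaining coefficients contribute at most
\[
 \sum_{i\ge1}2^{-i}L\Big[1+Cd\log\Big(1+\frac1{L\epsilon_i^2}\Big)\Big]
 \le L+Cd\sqrt L\sum_{i\ge1}2^{b-i}
 \log\big(1+C2^{2(i-b)+|i-b|/2}\big).
\]
The last summand is $O(2^{-|i-b|/2})$, so the sum is bounded.
\end{proof}

\section{General norms}\label{sec:general}

Inequality \eqref{eq:energy} fails badly in other norms. In $\ell_\infty^d$, a
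curve can bend by a constant amount at each of $d$ scales, using a new
coordinate each time. Such bends take few bits to describe, however. We will
bound description lengths directly. With Theorem~\ref{thm:alg}, the following
result proves Theorem~\ref{thm:main}(iii).

\begin{theorem}\label{thm:general}
For every $d$-dimensional normed space and every $L\ge2$,
\[
 \Gamma_L(X)\le C(d\sqrt L\log^7L+L).
\]
\end{theorem}

\subsection{Describing a bounded martingale}

The average velocities on the dyadic intervals around a random time form a
martingale in $B$. The key lemma says that $n$ steps of such a martingale can
be described to accuracy $\epsilon$ with about $d\sqrt n/\epsilon$ bits. We
allow a small error in the martingale property so that its values can first be
rounded. Write $\ell=\log_2L$.

\begin{lemma}\label{lem:mart}
Let $V_1,\dots,V_n,U$ be finitely valued random vectors in $B$, with
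$1\le n\le2L$. Let $\mathcal F_i=\sigma(V_1,\dots,V_i)$, and suppose
$\norm{\E[U\mid\mathcal F_i]-V_i}\le1/L$ for every $i$. For each
$0<\epsilon\le1$ there are $\mathcal F_{i-1}$-measurable distributions $\mu_i$
on $\R^d$ such that
\[
 \E\sum_{i=1}^n\log\frac1{\mu_i(V_i+\epsilon B)}
 \le\frac{Cd\ell^3\sqrt n}{\epsilon}+n.
\]
\end{lemma}

We first choose a Euclidean structure. Let $N(A,A')$ be the number of
translates of $A'$ needed to cover $A$. Let $B^\circ$ be the unit ball of the
dual norm $\norm{\cdot}_*$.

\begin{proposition}[Pisier \cite{Pisier}]\label{prop:pisier}
For each $1\le\alpha<2$, there are linear coordinates in which
\[
 \log\max\{N(B,rD),\,N(B^\circ,rD),\,N(D,rB)\}\le c_\alpha d/r^\alpha
\]
for all $r\ge c_\alpha^{1/\alpha}$, where $1\le c_\alpha\le C/(2-\alpha)$.
\end{proposition}

A volume estimate extends this bound to all $r>0$, at the cost of a factor $3$.
We use these coordinates with $\alpha=2-1/\ell$. Let $\gamma$ be the standard
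Gaussian measure.

\begin{lemma}\label{lem:gauss}
For a suitable constant $C$, put $M=C\sqrt d\,\ell^{3/2}$, $r=L^2$, and
$\kappa=M^2/r^2$. Then:
\begin{enumerate}
\item[(a)] $N(B,rD)\le e^\kappa$;
\item[(b)] a standard Gaussian $Z$ can be written as $Z=\xi+e$, with $\xi,e$
functions of $Z$, so that $\E\norm{\xi}_*\le M$ and $\E|e|^2\le\kappa$;
\item[(c)] $\gamma(4MB)\ge e^{-\kappa}/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $r^{2-\alpha}=4$, all three covering numbers in
Proposition~\ref{prop:pisier} are at most $e^\kappa$. This gives (a).

Let $W=\sup_{v\in B\cap rD}\ip vZ$. Dudley's entropy bound and the equivalence
of moments of Gaussian seminorms give
\[
 (\E W^2)^{1/2}\le C\int_0^r\sqrt{\ell d\,x^{-\alpha}}\,dx
 \le C\sqrt{\ell d}\,\frac{r^{1-\alpha/2}}{1-\alpha/2}\le M.
\]
Because $(B\cap rD)^\circ\subseteq B^\circ+D/r$, we have
$Z\in WB^\circ+(W/r)D$. Taking $\xi$ to be the Euclidean projection of $Z$ onto
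$WB^\circ$ proves (b).

The same argument with $B^\circ$ in place of $B$ shows that
$Z\in2MB+(2M/r)D$ with probability at least $1/2$. This set is covered by
$N(D,rB)\le e^\kappa$ translates of $4MB$. By Anderson's inequality, no
translate has larger Gaussian measure than $4MB$. This proves (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mart}]
For $\sigma>0$, let $O_i=V_i+\sigma G_i$, where the $G_i$ are fresh independent
standard Gaussians. Define
\[
 m_i(\sigma)=\E\big|V_i-\E[V_i\mid\mathcal F_{i-1},O_i]\big|^2,\qquad
 I_i(\sigma)=I(V_i;O_i\mid\mathcal F_{i-1}),
\]
where $I$ is mutual information. Put $u(\sigma)=\sum_im_i(\sigma)/\sigma^2$.

\emph{Step 1: estimation error.} We claim that, for every $\sigma>0$,
\begin{equation}\label{eq:mmse}
 u(\sigma)\le12M\sqrt n/\sigma+2n\kappa.
\end{equation}
Using fresh randomness, sample $V_i'$ from the conditional law of $V_i$ given
$\mathcal F_{i-1}$ and $O_i$. Set
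\[
 Z_i=(O_i-V_i')/\sigma,
\]
and let $\mathcal G_i$ be generated by $(V_j,G_j,V_j')_{j\le i}$. Given
$\mathcal F_i$, the auxiliary variables in $\mathcal G_i$ are independent of
$(V_{i+1},\dots,V_n,U)$.

Conditional on $\mathcal G_{i-1}$, the pairs $(V_i',O_i)$ and $(V_i,O_i)$ have
the same law. Hence $Z_i$ is a standard Gaussian independent of
$(\mathcal G_{i-1},V_i')$. In particular, $Z=n^{-1/2}\sum_iZ_i$ is a standard
Gaussian. Moreover, $V_i$ and $V_i'$ are conditionally independent and
identically distributed given $(\mathcal F_{i-1},O_i)$. Therefore
\begin{equation}\label{eq:posterior}
 \E\ip{Z_i}{V_i-V_i'}=m_i/\sigma,\qquad\E|V_i-V_i'|^2=2m_i.
\end{equation}

Decompose $Z=\xi+e$ by Lemma~\ref{lem:gauss}(b). Let
$\xi_i=\E[\xi\mid\mathcal G_i]-\E[\xi\mid\mathcal G_{i-1}]$, and define $e_i$
in the same way. Then
\[
 \xi_i+e_i=Z_i/\sqrt n,\qquad\sum_i\E|e_i|^2\le\kappa,\qquad
 \E\norm{\xi_i}_*\le2M.
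\]
The vector $\xi_i$ is a function of $Z_1,\dots,Z_i$ with mean zero over $Z_i$.
Thus $\E\ip{\xi_i}{V_i'}=0$. Since
$\E[U\mid\mathcal G_i]=\E[U\mid\mathcal F_i]$, the hypothesis gives
\[
 \sum_i\E\ip{\xi_i}{V_i-V_i'}
 \le\E\ip{\xi-\E\xi}{U}+\frac1L\sum_i\E\norm{\xi_i}_*\le6M.
\]
Combining this with \eqref{eq:posterior} and Cauchy--Schwarz yields
\[
 \frac{\sum_im_i}{\sigma\sqrt n}\le6M+\Big(2\kappa\sum_im_i\Big)^{1/2}.
\]
Equivalently, $u\le6M\sqrt n/\sigma+\sqrt{2n\kappa u}$. The last term is at
most $u/2+n\kappa$, which proves \eqref{eq:mmse}.

\emph{Step 2: information.} Fix $\sigma=\epsilon/(4M)$ and $\sigma_0=r^2/M$. By
Lemma~\ref{lem:gauss}(a), revealing a center within Euclidean distance $r$ of
$V_i$ gives at most $\kappa$ nats. Given that center, an observation at noise
level $\sigma_0$ gives at most $r^2/(2\sigma_0^2)=\kappa/2$ further nats. Thus
$I_i(\sigma_0)\le2\kappa$.

The identity of Guo, Shamai, and Verd\'u \cite{GSV} states that
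$I_i'(s)=-m_i(s)/s^3$. Integrating \eqref{eq:mmse}, we obtain
\begin{align}
 \sum_iI_i(\sigma)
 &\le2n\kappa+\int_\sigma^{\sigma_0}u(s)\,\frac{ds}s\notag\\
 &\le\frac{48M^2\sqrt n}\epsilon
 +2n\kappa\Big(1+\log\frac{4L^4}\epsilon\Big)
 \le\frac{CM^2\sqrt n}\epsilon.\label{eq:info}
\end{align}
The last inequality uses $n\kappa\le2M^2/L^3$.

\emph{Step 3: the distributions.} Let $P_i$ be the conditional law of $V_i$
given $\mathcal F_{i-1}$, and let $\mu_i$ be its convolution with the law of
$\sigma G_i$. For a symmetric set $A$, we have
$\gamma(A+x)\ge e^{-|x|^2/2}\gamma(A)$. Hence
\[
 \mu_i(v+\epsilon B)\ge\gamma(4MB)\int e^{-|v-v'|^2/(2\sigma^2)}\,dP_i(v').
\]
For any distribution $Q$, Jensen's inequality gives
$-\log\int e^{-F}dP\le\mathrm{KL}(Q\|P)+\int F\,dQ$. Apply this with $Q$ equal
to the conditional law of $V_i'$ given $\mathcal F_i$. The averaged relative
entropy is $I(V_i;V_i'\mid\mathcal F_{i-1})$, which is at most $I_i(\sigma)$ by
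data processing. By \eqref{eq:posterior} and Lemma~\ref{lem:gauss}(c),
\[
 \E\log\frac1{\mu_i(V_i+\epsilon B)}
 \le\kappa+\log2+I_i(\sigma)+m_i(\sigma)/\sigma^2.
\]
Sum over $i$ and use \eqref{eq:mmse}, \eqref{eq:info}, and $M^2=O(d\ell^3)$.
\end{proof}

\subsection{From martingales to curves}

To use Lemma~\ref{lem:mart}, a description must specify the values on which it
conditions. We therefore condition only on much longer intervals. There are few
enough of them that their rounded velocities can be recorded in full.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Put
\[
 g=\lceil\log_2L\rceil,\qquad\eta=\frac1{8Lg^2},\qquad
 \epsilon_i=\frac{2^{-i}}{4(i+1)^2}\quad(i\ge0).
\]
Then $\sum_i2^i\epsilon_i\le1/2$, and $\eta\le\epsilon_i/2$ for $i<g$. Fix an
$\eta$-net $\mathcal N\subseteq B$ with at most $(3/\eta)^d$ points. Round each
$v_I$ to $\hat v_I\in\mathcal N$. An interval of length $2^{-m}$ has
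\emph{depth} $m$. Its \emph{context} consists of $m$ and the rounded velocities
of its ancestors at depths $m-g,m-2g,\dots$.

For each $i<g$, we claim that there is a rule $q_i$ assigning a distribution on
$\mathcal N$ to each context, such that every $y\in\mathcal Y$ satisfies
\begin{equation}\label{eq:kernel}
 \sum_{|I|\ge2^{-L}}|I|\log
 \frac1{q_i\big(\hat v_I+\frac{\epsilon_i}2B\mid\text{context of }I\big)}
 \le C\Big(\frac{d\ell^3\sqrt{gL}}{\epsilon_i}+L\Big).
\end{equation}
The left side is convex in $q_i$. It depends on $y$ only through the array of
rounded velocities, which has finitely many possible values. By the minimax
theorem, applied to rules with full support, it suffices to prove the bound in
expectation for each finitely supported law of $y$.

Draw $y$ from that law and, independently, a uniform time in $[0,1]$. Let $I_m$
be the depth-$m$ interval containing this time, and put $U=v_{I_L}$. We have
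$\E[U\mid y,I_m]=v_{I_m}$. Therefore, within each residue class of $m$ modulo
$g$, the sequence $\hat v_{I_m}$ satisfies the hypothesis of
Lemma~\ref{lem:mart}. Apply the lemma with accuracy $\epsilon_i/4$, and round
its distributions to nearest points of $\mathcal N$. Rounding at most doubles
the distance to $\hat v_{I_m}$. The square roots of the class sizes sum to at
most $\sqrt{g(L+1)}$. This proves \eqref{eq:kernel}.

Define $\nu_j$ by drawing an estimate of $v_I$ for every interval of depth
$m\le j$. Write $i=j-m$.
\begin{itemize}
\item If $i\ge g$, draw a guess for $\hat v_I$ uniformly from $\mathcal N$.
Draw the estimate uniformly from an $\epsilon_i$-net of $B$ with at most
$(3/\epsilon_i)^d$ points.
\item If $i<g$, draw the estimate from $q_i$, using the guessed context. All
ancestors in that context have depth at most $j-g$, so their guesses are
available.
\end{itemize}
Use fresh randomness for each draw, and substitute the estimates into
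\eqref{eq:expansion}. Consider the event that all guesses are correct and each
depth-$m$ estimate is within $\epsilon_{j-m}$ of $v_I$. On this event, the
distance from $y$ is at most
\[
 2^{-j-1}+\sum_{m=0}^j2^{-m}\epsilon_{j-m}\le2^{-j}.
\]

Take the negative logarithm of this event's probability, multiply by $2^{-j}$,
and sum over $j$. The draws with $i\ge g$ contribute at most
$CLd\sum_{i\ge g}2^{-i}(g+i)\le Cdg$. For each $i<g$, the contribution is at
most $2^{-i}$ times the left side of \eqref{eq:kernel}. Consequently,
\[
 \Gamma_L(X)\le Cdg+Cd\ell^3\sqrt{gL}\sum_{i<g}(i+1)^2+CL
 \le C(d\sqrt L\log^7L+L).\qedhere
\]
\end{proof}

\section{Concluding Remarks}

For horizons up to $2^{d^2}$, we have determined the competitive ratio of
online optimization with arbitrary non-negative costs. The bounds match up to a
constant in Euclidean space and up to a power of $\log\log T$ in every norm.
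Growth conditions and predictions act by shortening the effective horizon.

Three questions remain from our analysis. The first is whether
$\Gamma_L(X)=O(d\sqrt L+L)$ in every norm, which would close the gap in
Theorem~\ref{thm:main}. The second concerns the additive term $L^2$. Part of it
pays for describing when the offline trajectory moves, and our tracks do not
use the observed costs to infer this. The third is whether a learner can attain
the same ratio with polynomially many calls to an offline non-convex optimizer.

\begin{thebibliography}{99}
\bibitem{AGGT} C.~J. Argue, A. Gupta, G. Guruganesh, and Z. Tang. Chasing
convex bodies with linear competitive ratio. arXiv:1905.11877, 2019.
\bibitem{BBBT} Y. Bartal, A. Blum, C. Burch, and A. Tomkins. A
polylog($n$)-competitive algorithm for metrical task systems. STOC, 1997.
\bibitem{BB} A. Blum and C. Burch. On-line learning and the metrical task
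system problem. \emph{Machine Learning} 39, 2000.
\bibitem{BLS} A. Borodin, N. Linial, and M. Saks. An optimal on-line algorithm
for metrical task system. \emph{J. ACM} 39, 1992.
\bibitem{BCR} S. Bubeck, C. Coester, and Y. Rabani. The randomized $k$-server
conjecture is false! arXiv:2211.05753, 2022.
\bibitem{BCLL} S. Bubeck, M.~B. Cohen, J.~R. Lee, and Y.~T. Lee. Metrical task
systems on trees via mirror descent and unfair gluing. arXiv:1807.04404, 2018.
\bibitem{Christianson} N. Christianson. A linear lower bound for convex body
chasing in every norm. arXiv:2610.32670, 2026.
\bibitem{CU} C. Coester and J. Umenberger. Smoothed analysis of online metric
problems. arXiv:2507.17834, 2025.
\bibitem{EL} F. Ebrahimnejad and J.~R. Lee. Multiscale entropic regularization
for MTS on general metric spaces. arXiv:2111.10908, 2021.
\bibitem{FL} J. Friedman and N. Linial. On convex body chasing.
\emph{Discrete Comput. Geom.} 9, 1993.
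\bibitem{GG} P. Gaillard and S. Gerchinovitz. A chaining algorithm for online
nonparametric regression. COLT, 2015.
\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u. Mutual information and minimum
mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51,
2005.
\bibitem{Laakso} T. Laakso. Plane with $A_\infty$-weighted metric not
bilipschitz embeddable to $\R^n$. \emph{Bull. London Math. Soc.} 34, 2002.
\bibitem{LS} T. Leighton and P. Shor. Tight bounds for minimax grid matching
with applications to the average case analysis of algorithms.
\emph{Combinatorica} 9, 1989.
\bibitem{LGW} Y. Lin, G. Goel, and A. Wierman. Online optimization with
predictions and non-convex losses. arXiv:1911.03827, 2019.
\bibitem{Milman} V.~D. Milman. Almost Euclidean quotient spaces of subspaces of
a finite-dimensional normed space. \emph{Proc. Amer. Math. Soc.} 94, 1985.
\bibitem{Pisier} G. Pisier. A new approach to several results of V. Milman.
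\emph{J. Reine Angew. Math.} 393, 1989. See also Chapter 7 of \emph{The Volume
of Convex Bodies and Banach Space Geometry}, Cambridge, 1989.
\bibitem{Sellke} M. Sellke. Chasing convex bodies optimally. arXiv:1905.11968,
2019.
\bibitem{Talagrand} M. Talagrand. \emph{Upper and Lower Bounds for Stochastic
Processes}. Springer, 2014.
\bibitem{Zadik} I. Zadik. A Bayesian proof and interpretation of Talagrand's
majorizing measure theorem. Preprint, 2026.
\bibitem{ZHJL} L. Zhang, L. He, W. Jiang, and S. Lu. Revisiting smoothed online
learning: competitive ratio, dynamic regret with switching cost, and best of
both worlds. arXiv:2610.24370, 2026.
\bibitem{ZJLY} L. Zhang, W. Jiang, S. Lu, and T. Yang. Revisiting smoothed
online learning. arXiv:2102.06933, 2021.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:timing}}\label{app:timing}

Halve $\{1,\dots,T\}$ recursively to obtain a binary tree of intervals with at
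most $\log_2T+2$ levels. For an interval $I$, let
$o(I)=s_{\max I}-s_{\min I}$. On each level these numbers sum to at most $1$.

Fix $j$ and put $r=2^{-j-2}$. Starting at the root, split an interval whenever
$o(I)>r$. If $a_j$ intervals are split, the resulting tree has $a_j+1$ leaves
and can be encoded with $2a_j+1$ bits. On each leaf $I$, approximate $s$ by
$r\lfloor s_{\min I}/r\rfloor$. The error is at most $2r$. These values are
non-decreasing, so their increments can be written in unary with at most
$a_j+1+1/r$ bits.

This is a prefix code with finitely many words. Kraft's inequality gives a
distribution $\tau_j$ under which the approximation has probability at least
$\exp(-C(a_j+2^j))$. Finally,
\[
 \sum_j2^{-j}a_j\le\sum_I\ \sum_{j:\,2^{-j}<4o(I)}2^{-j}
 \le8\sum_Io(I)\le8(\log_2T+2).
\]
Summing over $j\le L$ proves the lemma.\qed

\section{Proof of the upper bounds in Theorem~\ref{thm:pred}}\label{app:pred}

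\emph{Predictions.} Divide a horizon of $P$ rounds into batches of at most $w$
rounds. Replace each batch by one cost $F$, where $F(x)$ is the least cost of
serving the batch by a path that starts and ends at $x$. This function is
$2$-Lipschitz and is known when the batch begins. Any solution for the new
costs can be implemented at no greater cost.

The offline optimum increases by a factor of at most $3$: use the original
optimum's position at the start of each batch, follow it through the batch,
return, and then advance. Thus $P$ rounds with window $w$ admit ratio
$O(\CR_X(\lceil P/w\rceil))$. This proves the claim when $T\le1/\lambda$.

\emph{Growth.} Otherwise let $P=\lceil1/\lambda\rceil$. We use the random
synchronization of \cite{LGW}. Choose a uniformly random residue modulo $P$,
and call its rounds, together with round $0$, \emph{anchors}. Put $v_0=0$.
After each anchor $t$, restart the batched algorithm from $v_t$ and run it
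through the next anchor. Each run has at most $\Teff+1$ batches.

Let $x^*$ be optimal and put $A=\sum_{\text{anchors }t}\norm{v_t-x_t^*}$. By
\eqref{eq:growth},
\[
 \E A\le\frac{\OPT}{2\lambda P}\le\frac{\OPT}2.
\]
The offline optima of the runs sum to at most $\OPT+A$. For consecutive anchors
$t,t'$, moving from the end of the run to $v_{t'}$ costs at most the run's own
movement plus $\norm{v_t-v_{t'}}$. These last distances sum to at most
$\OPT+2A$. The expected total is therefore $O(\CR_X(\Teff+1))\cdot\OPT$.
Theorem~\ref{thm:main} completes the proof.\qed

\end{document}
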